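# Approximating the Fragment Error in Interval Constrained Coloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *interval constrained coloring* problem we assign one of $k$ colors (exchange rates) to each of $n$ positions (protein residues), so that given intervals (fragments) contain prescribed numbers of each color. Althaus, Canzar, Elbassioni, Karrenbauer and Mestre showed that if the linear relaxation is feasible, then every requirement can be met within $\pm1$. This still allows $\lfloor k/2\rfloor$ residues of a single fragment to be miscolored. We ask how far this number, the *fragment error*, can be reduced when $k$ is arbitrary.

For instances with a feasible relaxation, the worst-case answer in terms of $n$ is $\Theta(n^{1/4})$. We give a randomized polynomial-time algorithm that attains this bound and keeps the $\pm1$ guarantee. Conversely, when $k$ is part of the input, it is NP-hard to distinguish fragment error zero from fragment error $\Omega(n^{1/4})$.

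In terms of the maximum interval length $\ell$, the exponent is $1/3$. Given a feasible relaxation, a second randomized algorithm, which gives up the $\pm1$ guarantee, achieves error $O(\ell^{1/3}\log^{2/3}\ell)$ regardless of $n$ and $k$. We construct instances with a feasible relaxation on which every coloring has error $\Omega(\ell^{1/3})$.

## 1 Introduction

Hydrogen-deuterium exchange experiments probe the structure of a protein by measuring how quickly its residues react with a solvent. The measurements are made on overlapping fragments. For each fragment they reveal only how many residues belong to each rate class. Recovering the rates of the individual residues leads to the following problem, introduced in [2].

We are given a set $\mathcal I$ of intervals of $[n]$, each of length at most $\ell$. Each $I\in\mathcal I$ has a vector $r(I)=(r(I,c))_{c\in[k]}$ of non-negative integers with sum $|I|$. For a coloring $\chi:[n]\to[k]$, let $N_\chi(I,c)$ be the number of positions of color $c$ in $I$, and let $N_\chi(I)$ be the vector of these numbers. The instance is *feasible* if some coloring has $N_\chi(I)=r(I)$ for all $I\in\mathcal I$. The linear relaxation is the polytope $\mathcal P$ of all $x\ge0$ with

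$$\sum_{c\in[k]}x_{i,c}=1\quad\forall i\in[n],\qquad\qquad \sum_{i\in I}x_{i,c}=r(I,c)\quad\forall I\in\mathcal I,\ c\in[k].$$

Deciding feasibility is NP-complete [1], so one looks for colorings that almost explain the data. We measure the disagreement with a fragment by the number of its residues that would have to be recolored to match the measurement:

$$\operatorname{err}_\chi(I)=\tfrac12\|N_\chi(I)-r(I)\|_1=\sum_{c\in[k]}\max\{0,\,N_\chi(I,c)-r(I,c)\}.$$

The *fragment error* of $\chi$ is $\operatorname{err}(\chi)=\max_{I\in\mathcal I}\operatorname{err}_\chi(I)$.

### 1.1 Previous and Related Work

Althaus *et al.* [1] round any $x\in\mathcal P$ to a coloring that misses each requirement by at most one. Their NP-completeness theorem shows that this is optimal for the largest single deviation. For the fragment error, however, their results leave a wide gap. Error $\min\{k/2,\ell\}$ is achievable, which can be linear in $n$, and only error zero is ruled out. To our knowledge neither bound has been improved.

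Later work considered other objectives. Byrka *et al.* [4] proved that already for $k=3$ it is NP-hard to satisfy almost all intervals of a feasible instance. Canzar *et al.* [5] approximate the maximum weight of exactly satisfied intervals for constant $k$. Canzar, Elbassioni and Mestre [6] enumerate solutions with a constant additive guarantee per requirement, and assess the accumulated error experimentally. Exact parameterized algorithms appear in [11].

Our tools come from discrepancy theory. We use Beck's partial coloring method [3] in the form due to Lovett and Meka [13], with a dyadic decomposition like that of Matoušek and Spencer [14]. We also use the bit-by-bit rounding of Lovász *et al.* [12]. Our instances extend the block construction of [1], which in turn follows Chang *et al.* [7]. We combine it with the idea of Charikar *et al.* [8] of amplifying a set splitting instance by a Hadamard matrix. Signs that change over time, which we meet in Section 4, have been studied in a different, online, model by Gupta *et al.* [9].

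### 1.2 Contributions of This Paper

In Section 2 we strengthen the $\pm1$ guarantee. If $\mathcal P\ne\emptyset$, it can be achieved together with fragment error $O(n^{1/4})$, for any number of colors.

Fragments are usually much shorter than the protein. In Section 3 we obtain error $O(\ell^{1/3}\log^{2/3}\ell)$ whenever $\mathcal P\neq\emptyset$, this time without the $\pm1$ guarantee. Both algorithms are randomized.

In Section 4 we show that both exponents are optimal. We construct instances with $\mathcal P\ne\emptyset$ that force error $\Omega(\min\{n^{1/4},\ell^{1/3}\})$, and we prove corresponding hardness results for feasible instances when $k$ is part of the input. The bounds in $n$ match up to a constant factor. The bounds in $\ell$ differ by a factor of $\log^{2/3}\ell$, a gap that we do not close.

Throughout, $(s,t]=\{s+1,\dots,t\}$ and $\log$ is the binary logarithm. For a matrix $x$ whose rows are positions, we write $x_c(J)=\sum_{i\in J}x_{i,c}$ and $x(J)=(x_c(J))_c$.

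## 2 An $n^{1/4}$ Guarantee

**Theorem 1.** *From any $x\in\mathcal P$ one can compute, in expected polynomial time, a coloring $\chi$ such that*

- (P1) *$|N_\chi(I,c)-r(I,c)|\le1$ for all $I\in\mathcal I$ and $c\in[k]$, and*
- (P2) *$\operatorname{err}(\chi)=O(n^{1/4})$, with a constant independent of $k$.*

We first round each color to a set of *tokens* that meets the requirements of that color exactly. Some positions then hold several tokens and others none. We coordinate the roundings so that every prefix holds about the right number of tokens. Finally we move the tokens to distinct positions, in such a way that few of them cross any given point.

In this section and the next we normalize $x$ as follows. For a position $i$ that lies in no interval we set $x_{i,1}=1$ and $x_{i,c}=0$ for $c\neq1$. We then discard colors whose column is zero. If $i\in I\in\mathcal I$ and $x_{i,c}>0$, then $r(I,c)\ge1$. Hence every row has at most $\ell$ non-zero entries and every column has sum at least one. In particular, $k\le n$.

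We use the following result.

**Partial coloring** (Lovett and Meka [13, Theorem 4]). *Let $v_1,v_2,\ldots$ be finitely many vectors in $\mathbb R^a$, let $\xi\in[-1,1]^a$, and let $\lambda_j\ge0$ satisfy $\sum_j e^{-\lambda_j^2/16}\le a/16$. For $0<\delta<0.1$ one can find, in expected time polynomial in the input size and $1/\delta$, a point $\xi'\in[-1,1]^a$ such that $|\langle \xi'-\xi,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$, and $|\xi'_c|\ge1-\delta$ for at least $a/2$ coordinates $c$.*

**Lemma 1.** *Let $u_0=0,u_1,\dots,u_n\in\{0,1\}^K$. Suppose that coordinate $c$ changes $V_c$ times along this sequence, and put $V=\sum_cV_c$ and $V_{\max}=\max_cV_c$. In expected polynomial time one can find $\varepsilon\in\{\pm1\}^K$ with*

$$\max_t|\langle u_t,\varepsilon\rangle|=O\big(\min\{V^{1/4},\ \sqrt{V_{\max}}\,\log 2K\}\big).$$

*Proof.* We may assume that all $V_c\ge1$. Start from $\xi=0$, let $\delta=1/(20K)$, and call $c$ *alive* if $|\xi_c|<1-\delta$. We repeatedly apply partial coloring to the alive coordinates.

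Consider a round with $a$ alive coordinates, and restrict the sequence to them. Delete consecutive repetitions and insert intermediate vectors, so that each step changes exactly one coordinate. This gives a sequence $u'_0=0,\dots,u'_L$ with $a\le L\le\min\{V,aV_{\max}\}$.

The vectors of *level* $i\geq 0$ are $u'_{j2^i}-u'_{(j-1)2^i}$ for $1\le j\le L/2^i$. Each has squared norm at most $\min\{2^i,a\}$. Every $u'_t$ is a sum of at most one vector from each level.

Choose $h$ with $64L/a\le2^h<128L/a$. Use $\lambda=0$ on levels $i\ge h$, and $\lambda=\sqrt{32d}$ on level $h-d$ for $1\le d\le h$. This is admissible, because

$$\sum e^{-\lambda^2/16}\le\frac{L}{2^h}\Big(2+\sum_{d\ge1}2^de^{-2d}\Big)\le\frac{3a}{64}.$$

The round therefore changes each $\langle u_t,\xi\rangle$ by at most

$$\sum_{d\ge1}\sqrt{32d\,\min\{2^{h-d},a\}}=O\big(\min\{\sqrt{L/a},\ L^{1/8}a^{1/4}\}\big).$$

For the two estimates, bound the minimum on the left by $2^{h-d}$ and by $2^{(h-d)/4}a^{3/4}$, respectively.

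The number $a$ at least halves in every round. The rounds with $a\ge\sqrt V$ contribute $O(\sqrt{V/a})$ each, and the others contribute $O(V^{1/8}a^{1/4})$ each. Both sums are dominated by geometric series and are $O(V^{1/4})$. Alternatively, there are at most $\log 2K$ rounds, and each contributes $O(\sqrt{V_{\max}})$. Finally, replacing each $\xi_c$ by its sign changes every inner product by less than one. $\square$

**Lemma 2.** *Let $x$ be a non-negative rational $n\times K$ matrix with total sum $M$ and column sums at most $\mu$, where $\mu\ge1$. In expected polynomial time one can find a non-negative integer matrix $y$ such that*

$$|y_c(J)-x_c(J)|<1\quad\text{for every column $c$ and every interval } J\subseteq[n],\tag{1}$$

*and, for every $t$,*

$$\Big|\sum_c\big(y_c([t])-x_c([t])\big)\Big|=O\big(\min\{(M+K)^{1/4},\ \sqrt\mu\,\log2K\}\big).\tag{2}$$

*Proof.* We round the prefix sums one bit at a time. Let $b=\lceil\log K\rceil$ and $X^b_c(t)=2^{-b}\lfloor2^bx_c([t])\rfloor$. For $j=b,\dots,1$, let $u_t(c)\in\{0,1\}$ be the parity of the integer $2^jX^j_c(t)$. Take $\varepsilon$ from Lemma 1 and set

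$$X^{j-1}_c(t)=X^j_c(t)+2^{-j}\varepsilon_cu_t(c).$$

Within a column, this moves all odd multiples of $2^{-j}$ one step in the same direction. Thus $X^{j-1}_c$ is non-decreasing, vanishes at $0$, and takes values in $2^{-(j-1)}\mathbb Z$. Put $y_{i,c}=X^0_c(i)-X^0_c(i-1)$.

The initial truncation changes a difference of two prefix sums by less than $2^{-b}$, and stage $j$ changes it by at most $2^{-j}$. The total change is less than one, which proves (1).

For the same reason $X^j_c(n)<x_c([n])+1$. So at stage $j$ the parity in column $c$ changes at most $2^j(x_c([n])+1)$ times. The truncation contributes at most $K2^{-b}\le1$ to (2). By Lemma 1, stage $j$ contributes

$$2^{-j}\cdot O\big(\min\{(2^j(M+K))^{1/4},\ \sqrt{2^j\mu}\,\log 2K\}\big).$$

Summing over $j$ proves (2). $\square$

We view $y_{i,c}$ as a number of tokens of color $c$ with *home* $i$. The *surplus* $S(t)$ is the number of tokens with home in $[t]$, minus $t$.

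**Lemma 3.** *Let $x\ge0$ have $n$ rows, each with sum one. Let $y$ be a non-negative integer matrix that satisfies (1) and has exactly $n$ tokens. In polynomial time one can find a coloring $\chi$ such that, for every $t$, the vector $D(t)=N_\chi([t])-y([t])$ lies in $\{0,-1\}^k$ if $S(t)\ge0$, and in $\{0,1\}^k$ if $S(t)\le0$.*

*Proof.* By (1), tokens of the same color have different homes. Number the tokens so that their homes satisfy $\tau_1\le\dots\le\tau_n$. A token $j$ with $\tau_j=j$ is placed at position $j$.

Consider a maximal run $(a,b]$ of indices $j$ with $\tau_j<j$. Then $a\ge1$ and $\tau_a\ge a$, so all homes of the run lie in $[a,b-1]$. We shall match the tokens of the run to the positions $(a,b]$.

The *deadline* $d_j$ of token $j$ is the smaller of $b$ and the home of the next token of the same color. If there is no such token, $d_j=b$. The *window* of $j$ is the non-empty interval $[\max\{\tau_j,a+1\},d_j]$. By Hall's theorem, the tokens can be placed at distinct positions of their windows provided that every $[u,v]\subseteq(a,b]$ contains at most $v-u+1$ windows.

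First let $v=b$. The condition is clear for $u=a+1$. For $u>a+1$, a token $j$ whose window lies in $[u,b]$ has $j>\tau_j\ge u$, so there are at most $b-u$ of them.

Now let $v<b$, and suppose that $g_c\ge1$ tokens of color $c$ have their windows in $[u,v]$. These tokens have homes in $[u-1,v]$, and so does the next token of color $c$ after them. By (1), $x_c([u-1,v])>g_c$. Summing over these colors gives $\sum_cg_c<v-u+2$, as required.

Maximal runs with $\tau_j>j$ are handled by the mirror image of this procedure. Every position now holds one token, and this defines $\chi$.

Say that a token *crosses* $t$ if exactly one of its home and its final position lies in $[t]$. Tokens of a run $(a,b]$ of the first kind never move left. They can cross $t$ only if $t+1\in(a,b]$. In that case $\tau_{t+1}\le t$, and so $S(t)>0$. No two of them with the same color cross $t$, since the earlier one would have deadline at most $t$.

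Symmetrically, tokens cross $t$ leftwards only if $S(t)<0$, and then at most one per color does. The lemma follows. $\square$

*Proof of Theorem 1.* Let $\delta_c=\lceil x_c([n])\rceil-x_c([n])$. The sum $d=\sum_c\delta_c$ is an integer smaller than $k\le n$. If $d>0$, append $d$ rows equal to $(\delta_c/d)_c$. All column sums are now integers.

Apply Lemma 2. By (1), the number of tokens equals the number of positions, and $y(I)=r(I)$ for all $I\in\mathcal I$. By (2), $|S(t)|=O(n^{1/4})$ for all $t$. Take $\chi$ from Lemma 3. The entries of $D(t)$ have a common sign and sum to $-S(t)$, so $\|D(t)\|_1=|S(t)|$.

An interval $I=(s,t]\in\mathcal I$ is home to exactly $|I|$ tokens, so $S(s)=S(t)$. Hence $D(s)$ and $D(t)$ both lie in $\{0,1\}^k$ or both lie in $\{0,-1\}^k$. Since $N_\chi(I)-r(I)=D(t)-D(s)$, we obtain (P1), as well as $\operatorname{err}_\chi(I)\le|S(t)|=O(n^{1/4})$. $\square$

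## 3 Short Fragments

**Theorem 2.** *Suppose that all intervals have length at most $\ell$, where $\ell\ge2$. From any $x\in\mathcal P$ one can compute, in expected polynomial time, a coloring $\chi$ with $\operatorname{err}(\chi)=O(\ell^{1/3}\log^{2/3}\ell)$.*

We cut the columns of $x$ into pieces of mass $O(\mu)$ and treat the pieces as separate colors. The cuts cost an interval $O(\ell/\mu)$, and the rounding costs it $O(\sqrt\mu\log\ell)$. We balance the two by setting $\mu=\lceil(\ell/\log\ell)^{2/3}\rceil\le\ell$.

### 3.1 Cutting the Colors

A *cut* at $t$ separates positions $t$ and $t+1$. It is *inside* an interval if the interval contains both positions.

By appending uncovered positions, we may assume that $\mu$ divides $n$. Let $G_g=((g-1)\mu,g\mu]$. Each $x(G_g)/\mu$ is a probability vector. By Tijdeman's chairman assignment theorem [16], we can choose colors $c_1,c_2,\dots$ in polynomial time so that, for all $c$ and $g$, the number of occurrences of $c$ among $c_1,\dots,c_g$ differs from $x_c([g\mu])/\mu$ by at most one.

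We make two kinds of cuts.

- For every $g$, color $c_g$ receives a *scheduled* cut at $g\mu$.
- Color $c$ receives a *free* cut at every $t$ that is inside no $I\in\mathcal I$ with $r(I,c)>0$.

The cuts of color $c$ divide $[n]$ into intervals, which we call the *pieces* of $c$. The *mass* of such a piece $J$ is $x_c(J)$.

**Lemma 4.** *Every piece has mass at most $3\mu$ and length at most $\Lambda=8\mu\ell$.*

*Proof.* Let $(a,b]$ be a piece of $c$. The groups $G_g$ with $a<g\mu<b$ are consecutive and have $c_g\ne c$. Their total mass in color $c$ is therefore at most $2\mu$. Together with the group containing $b$ they cover the piece, which gives the first bound.

For each $i\ge1$ with $a+2i\ell\le b$, color $c$ has no free cut at $t=a+(2i-1)\ell$. So some $I\in\mathcal I$ with $x_c(I)\ge1$ is contained in $(t-\ell,t+\ell]$. These ranges are disjoint subsets of the piece. Thus $b-a<2\ell(3\mu+1)\le\Lambda$. $\square$

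### 3.2 Rounding the Pieces

*Proof of Theorem 2.* Divide $[n]$ into *segments* of $\Lambda$ consecutive positions, the last possibly shorter. For each segment, form a matrix with one column for every piece of positive mass that starts in it. The column of a piece of $c$ agrees with column $c$ of $x$ on the piece, and is zero elsewhere.

By Lemma 4 this matrix is supported on two consecutive segments. Each row of $x$ has at most $\ell$ non-zero entries, so the matrix has at most $2\Lambda\ell\le16\ell^3$ columns. Round it by Lemma 2. The bound in (2) is at most some $\Delta=O(\sqrt\mu\log\ell)$, and zero entries remain zero by (1). Add up the rounded pieces of each color to obtain an $n\times k$ token matrix $y$.

We first compare $y$ with the requirements of an interval $I\in\mathcal I$. If $r(I,c)=0$, then $y_c(I)=0$. Otherwise no free cut of $c$ is inside $I$. If $g$ scheduled cuts of $c$ are inside $I$, then $I$ meets $g+1$ pieces of $c$. By (1), the integer $|y_c(I)-r(I,c)|$ is less than $g+1$, hence at most $g$. Scheduled cuts are $\mu$ positions apart, so

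$$\|y(I)-r(I)\|_1\le\ell/\mu+1.\tag{3}$$

We now color each segment separately. List the colors of the tokens with home in the segment in order of home, and extend the list indefinitely with color $1$. The $j$th position of the segment gets the $j$th color of the list.

Let $J$ be a prefix of a segment. At most two of the matrices have non-zero entries in $J$, so the number of tokens with home in $J$ is within $4\Delta$ of $|J|$. The vectors $N_\chi(J)$ and $y(J)$ count two initial parts of the same list. Therefore $\|N_\chi(J)-y(J)\|_1\le4\Delta$.

An interval $I\in\mathcal I$ meets at most two segments, and it meets each in a difference of two prefixes. Hence $\|N_\chi(I)-y(I)\|_1\le16\Delta$. Together with (3), this gives

$$\operatorname{err}_\chi(I)=O(\ell/\mu+\sqrt\mu\log\ell)=O(\ell^{1/3}\log^{2/3}\ell).\qquad\square$$

## 4 Hardness

We now show that the exponents of Theorems 1 and 2 cannot be lowered. The first statement is unconditional.

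**Theorem 3.** *There is a constant $\kappa>0$ with the following property. For all sufficiently large $n$ and $\ell$ there is an instance with at most $n$ positions, intervals of length at most $\ell$, and $\mathcal P\ne\emptyset$, in which every coloring has fragment error at least $\kappa\min\{n^{1/4},\ell^{1/3}\}$.*

**Theorem 4.** *Let $k$ and $\ell$ be part of the input. For some constant $\kappa>0$, it is NP-hard to distinguish feasible instances from instances in which every coloring has fragment error at least*

$$\kappa\max\{n^{1/4},\ (\ell/\log^2\ell)^{1/3}\}.$$

*Under randomized reductions the same holds for $\kappa\max\{n^{1/4},\ell^{1/3}\}$.*

In our instances a coloring encodes a sequence of sign vectors in $\{\pm1\}^k$, each of which must balance a prescribed set. If all these vectors were equal, a discrepancy argument with $\Theta(k)$ sets would force error $\Omega(\sqrt k)$. Short intervals can only compare nearby vectors, so the signs may drift and adapt to the sets. The main step is to show that, for suitable sets, comparing each vector with the next $O(\sqrt k)$ vectors is enough.

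### 4.1 Encoding Sign Vectors

For $z\in\{\pm1\}^k$ and $A\subseteq[k]$, write $z(A)=\sum_{c\in A}z(c)$. Let $k$ be even, let $A_1,\dots,A_Q\subseteq[k]$ have even sizes, and let $1\le R\le Q$.

Take $n=Qk$ positions, divided into blocks $B_j=((j-1)k,jk]$ with midpoints $p_j=jk-k/2$. The instance has three types of intervals, all of length at most $Rk$.

1. Every union of $d\le R$ consecutive blocks requires each color $d$ times.
2. For $1\le j-i\le R$, the interval $(p_i,p_j]$ requires each color $j-i$ times.
3. If $A_j\ne\emptyset$, the interval $T_j=(p_j-|A_j|/2,\ p_j+|A_j|/2]$ requires each color of $A_j$ once, and no other color.

**Lemma 5.** *This instance has the following properties.*

(a) *$\mathcal P\ne\emptyset$.*

(b) *If some $z\in\{\pm1\}^k$ has $z([k])=0$ and $z(A_j)=0$ for all $j$, then the instance is feasible.*

(c) *If some coloring has fragment error $E$, then there are $z_1,\dots,z_Q\in\{\pm1\}^k$ such that $|z_j(A_j)|\le4E$ for all $j$, and $z_i,z_j$ differ in at most $4E$ coordinates whenever $|i-j|\le R$.*

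*Proof.* For (a), spread each position of $T_j$ uniformly over $A_j$, and each other position of $B_j$ uniformly over $[k]\setminus A_j$. Every half block then has mass $1/2$ in every color, and all requirements are met.

For (b), put the colors with $z(c)=1$ in the first half of each block and the others in the second half. In $B_j$, place the colors of $A_j$ next to the midpoint.

For (c), let $f_j$ be the vector of color counts in the first half of $B_j$. Set $z_j(c)=1$ if $f_j(c)>0$, and $z_j(c)=-1$ otherwise. For $1\le j-i\le R$ we have

$$f_j-f_i=N_\chi((p_i,p_j])-N_\chi(B_i\cup\dots\cup B_{j-1}).$$

The two intervals on the right have equal requirements, so $\|f_j-f_i\|_1\le4E$. This bounds the number of coordinates in which $z_i$ and $z_j$ differ.

Since $\operatorname{err}_\chi(T_j)\le E$, each half of $T_j$ contains at least $|A_j|/2-E$ distinct colors of $A_j$. Those in the first half have sign $1$. Since $\operatorname{err}_\chi(B_j)\le E$, at most $E$ colors occur in both halves of $B_j$. So at least $|A_j|/2-2E$ colors of $A_j$ have sign $-1$. It follows that $-2E\le z_j(A_j)\le4E$. $\square$

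### 4.2 Controlling the Drift

Let $q$ be a power of two, and let $H\in\{\pm1\}^{q\times k}$ have rows $h_0,\dots,h_{q-1}$. For a power of two $b<q$, a *band of size $b$* consists of the rows $ib,\dots,(i+1)b-1$ for some $i$. Let $\sigma_b$ be the largest operator norm of a submatrix formed by a band of size $b$ and at most $b$ columns. Put

$$\sigma(H)=\sigma_1+\sigma_2+\sigma_4+\dots+\sigma_{q/2}.$$

**Lemma 6.** *Let $w\le q$ be a power of two and let $0\le F\le w$. Let $v_0,\dots,v_{q-1}\in[-4,4]^k$. Suppose that $|\langle h_j,v_j\rangle|\le6F$ for all $j$, and that $v_i,v_j$ differ in at most $F$ coordinates whenever $|i-j|\le w$. Then*

$$\|Hv_0\|_2\le\sqrt q\,\big(14F+8\sigma(H)\sqrt{F/w}\big).$$

*Proof.* We use a dyadic decomposition, as in the proof of the Rademacher–Menshov inequality. Let $j_b$ be the largest multiple of $b$ not exceeding $j$. Since $j_q=0$,

$$\langle h_j,v_0\rangle=\langle h_j,v_{j_w}\rangle+\sum_{b=w,2w,\dots,q/2}\langle h_j,\ v_{j_{2b}}-v_{j_b}\rangle.$$

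Regard each term as a vector indexed by $j$. The entries of the first term are at most $6F+8F$ in absolute value, so its norm is at most $14F\sqrt q$.

For fixed $b$, the vector $v_{j_{2b}}-v_{j_b}$ is the same for all $j$ in a band of size $b$. As $j_b-j_{2b}\in\{0,b\}$, it has at most $Fb/w\le b$ non-zero entries, each at most $8$ in absolute value. Each of the $q/b$ bands thus contributes at most $64\sigma_b^2Fb/w$ to the squared norm of the term. The term therefore has norm at most $8\sigma_b\sqrt{qF/w}$. The triangle inequality completes the proof. $\square$

We need matrices for which $\sigma(H)$ is small and

$$\|Hv\|_2\ge\tfrac12\sqrt q\,\|v\|_2\quad\text{for all }v\in\mathbb R^k.\tag{4}$$

**Lemma 7.** *There is a constant $C\ge1$ such that the following holds for every power of two $q\ge Ck$.*

(a) *The first $k$ columns of the Sylvester–Hadamard matrix of order $q$ satisfy (4) and $\sigma(H)\le\sqrt q\log q$.*

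(b) *With probability at least $2/3$, a uniformly random $H\in\{\pm1\}^{q\times k}$ satisfies (4) and $\sigma(H)\le C\sqrt q$.*

*Proof.* Part (a) holds because $\|Hv\|_2=\sqrt q\|v\|_2$ for all $v$.

For (b) we use a standard estimate [17, Theorem 5.39]. There are absolute constants $c_0,C_0>0$ such that, for $a\le b$ and $t\ge0$, all singular values of a random $b\times a$ sign matrix lie within $C_0\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-c_0t^2}$. For large $C$, applying this to $H$ with $t=\sqrt q/4$ gives (4) with probability at least $5/6$.

To bound $\sigma_b$, it suffices to consider submatrices with exactly $\min\{b,k\}$ columns. There are at most $(q/b)(eq/b)^b\le(eq/b)^{2b}$ of them. Take $t^2=3b\ln(eq/b)/c_0$. A union bound gives $\sigma_b=O(\sqrt{b\ln(eq/b)})$, except with probability at most $2(eq/b)^{-b}\le2/q$. For large $C$, these bounds hold for all $\log q$ values of $b$ with probability at least $5/6$. Writing $b=q/2^i$, we then have

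$$\sigma(H)=O\Big(\sqrt q\,\sum_{i\ge1}\sqrt{(i+1)2^{-i}}\Big)=O(\sqrt q).\qquad\square$$

### 4.3 The Reduction

A *splitting system* is a family $C_1,\dots,C_m$ of four-element subsets of $[k]$ in which every element lies in at least one and at most four sets. Thus $k/4\le m\le k$. A vector $z\in\{\pm1\}^k$ *splits* $C_i$ if $z(C_i)=0$. The system is *satisfiable* if some $z$ splits all its sets. It is *$\gamma$-unsatisfiable* if every $z$ fails to split at least $\gamma m$ sets.

For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable from $\gamma$-unsatisfiable systems. This is due to Guruswami [10], in the bounded-occurrence form of Spielman and Zhang [15, Lemma 3.2].

Let a splitting system with even $k$ be given, together with a matrix $H\in\{\pm1\}^{q\times k}$ and a power of two $w\le q$. Each set meets at most 12 others, so we can greedily partition the system into 13 classes of pairwise disjoint sets.

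For every row $j$, class $g$ and sign $s$, let $A_{j,g,s}$ be the union of the sets $C_i$ of class $g$ with $h_j(i)=s$. List these $Q=26q$ sets in order of increasing $j$, and apply the construction of Section 4.1 with $R=26w$. The resulting instance has

$$n=26qk\qquad\text{and}\qquad\ell=26wk.\tag{5}$$

**Lemma 8.** *Suppose that the system is $\gamma$-unsatisfiable, that $H$ satisfies (4), and that $w\ge\max\{\sqrt k,\ \sigma(H)^2/\sqrt k\}$. Then every coloring has fragment error $\Omega(\sqrt k)$, with a constant depending only on $\gamma$.*

*Proof.* Take a coloring with error $E$ and put $F=4E$. If $F>w$ we are done, so assume $F\le w$.

Let $z^j$ be the vector that Lemma 5(c) associates with the first of the 26 blocks of row $j$. For $|i-j|\le w$, the vectors $z^i$ and $z^j$ differ in at most $F$ coordinates. The vectors of the other blocks of row $j$ also differ from $z^j$ in at most $F$ coordinates. Hence $|z^j(A_{j,g,s})|\le3F$ for all $g$ and $s$.

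The vector $z^0$ fails to split at least $\gamma k/4$ sets. Fix a class $g$ containing at least $\gamma k/52$ of them. Define $v_j\in[-4,4]^k$ by $v_j(i)=z^j(C_i)$ if $C_i$ is a set of class $g$, and $v_j(i)=0$ for all other $i$. An unsplit set has $|z^0(C_i)|\ge2$, so $\|v_0\|_2^2\ge\gamma k/13$.

The sets of class $g$ are disjoint. Therefore $v_i$ and $v_j$ differ in at most $F$ coordinates when $|i-j|\le w$, and

$$|\langle h_j,v_j\rangle|=|z^j(A_{j,g,+1})-z^j(A_{j,g,-1})|\le6F.$$

Lemma 6 and (4) now give

$$\tfrac12\sqrt{\gamma k/13}\ \le\ 14F+8\sigma(H)\sqrt{F/w}\ \le\ 14F+8k^{1/4}\sqrt F.$$

One of the two terms on the right is at least half of the left side. In either case $F=\Omega(\sqrt k)$. $\square$

From now on, $q$ is the least power of two with $q\ge Ck$, so $n=\Theta(k^2)$ by (5). For large $k$, Lemma 7 offers two ways to meet the hypotheses of Lemma 8 with $w\le q$.

- The Hadamard matrix allows $w=\Theta(\sqrt k\log^2k)$, which gives $\ell=\Theta(k^{3/2}\log^2k)$.
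- A random matrix allows $w=\Theta(\sqrt k)$ with probability at least $2/3$, which gives $\ell=\Theta(k^{3/2})$.

*Proof of Theorem 3.* No sign vector splits all five four-element subsets of a five-element set. Indeed, equality of the five sums forces all signs to be equal, and then no subset is split. So $k/5$ disjoint copies of this family form a $\frac15$-unsatisfiable splitting system.

Use this system with a matrix that has the properties in Lemma 7(b). Choose $k=\Theta(\min\{n^{1/2},\ell^{2/3}\})$ to be a multiple of 10, small enough that the two quantities in (5) do not exceed the given bounds $n$ and $\ell$. Then $\mathcal P\ne\emptyset$ by Lemma 5(a), and every coloring has error $\Omega(\sqrt k)$ by Lemma 8. $\square$

*Proof of Theorem 4.* Given a splitting system, take a sufficiently large, even, constant number of disjoint copies. This makes $k$ large and even, and it preserves $\gamma$-unsatisfiability.

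If some $z$ splits all sets of the original system, use $z$ on half of the copies and $-z$ on the others. The resulting vector has sum zero on $[k]$ and on every $A_{j,g,s}$. By Lemma 5(b) the coloring instance is feasible, whatever $H$ is.

If the system is $\gamma$-unsatisfiable and $H$ is the Hadamard matrix, Lemma 8 shows that every coloring has error $\Omega(\sqrt k)$. Here $\sqrt k=\Theta(n^{1/4})=\Theta((\ell/\log^2\ell)^{1/3})$, which proves the first claim. With a random matrix the same error bound holds with probability at least $2/3$, and $\sqrt k=\Theta(n^{1/4})=\Theta(\ell^{1/3})$. This proves the second claim. $\square$

*Remark.* As a function of $k$ alone, the bound $k/2$ that follows from [1] is optimal up to a constant factor for instances with $\mathcal P\neq\emptyset$. To see this, apply Lemma 5 to the list of all even-sized subsets of $[k]$, with $R=Q$. The vector $z_1$ is constant on some $A_j$ of size at least $k/2-1$, whereas part (c) gives $|z_1(A_j)|\le12E$. Hence $E\ge(k-2)/24$.
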